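\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\def\R{\mathbb{R}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\G{\mathbf{G}}
\def\P{\mathbf{P}}
\def\KS{\mathbf{S}}
\def\U{\mathbf{U}}
\def\W{\mathbf{W}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\HH{\mathcal{H}}
\def\vol{\mathrm{vol}}
\def\gap{\mathrm{gap}}
\def\dist{\mathrm{dist}}

\title{\bf Exact asymptotic error of inner approximations for polynomial matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion and Lasserre approximate the feasible set of a parametrized polynomial matrix inequality (PMI) by computing polynomial minorants, of degree $2d$, of its robust least eigenvalue. They proved that the $L_1$ error tends to zero. We show that $d^2$ times this error converges to an explicit integral over the set where the eigenvalue has a kink. The matrix is arbitrary. We only require that the bounding set be the closure of its interior and that the parameter set satisfy a constraint qualification. The best uncertified minorants of the same degree have the same limit, so the sum-of-squares certificate costs nothing to leading order. Without these assumptions the error is $O(d^{-2}\log^4d)$. We also find the order of the error for a class of PMIs without parameters whose eigenvalues cross on a thinner set.
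\end{abstract}

\begin{center}\small
{\bf Keywords}: polynomial matrix inequality, moment-SOS hierarchy, convergence rate, one-sided approximation, Bernstein inequality.
\end{center}

\section{Introduction}

Robust stability of a linear system can be expressed by a PMI $P(x,u)\succeq0$, which the design variable $x$ must satisfy for every parameter $u$ in a set $\U$. The feasible set is $\{\lambda\geq0\}$, where $\lambda(x)$ is the least eigenvalue of $P(x,u)$, minimized over $u$. Henrion and Lasserre \cite{hl} compute by semidefinite programming a polynomial $g_d$ of degree $2d$, together with a sum-of-squares (SOS) certificate that $g_d\leq\lambda$ on a bounding set $\B$. Their main theorem says that $\rho_d=\int_\B(\lambda-g_d)\,dx$ tends to zero, and gives no rate. See \cite{l10,l15} for closely related hierarchies.

Rates for hierarchies of this kind are usually obtained by approximating the target function by a polynomial and then applying an effective Positivstellensatz, see \cite{kh} for volumes and \cite{stl,gm} for generalized moment problems. The second step raises the degree considerably. Optimal forms of Putinar's theorem are now available: the error at order $d$ is $O(d^{-2}\log^4d)$ in general \cite{zg,b26}, and the rate $O(d^{-4})$ is announced in \cite{b26} under a constraint qualification. These bounds concern polynomials of fixed degree, whereas $g_d$ has the same degree as its certificate. In approximation theory, best one-sided $L_1$ approximation is well understood in one variable \cite{bd}, including for truncated powers \cite{mm}. We know of no earlier published result that determines the leading term of $\rho_d$.

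In this paper we prove, under mild assumptions on $\B$ and $\U$ and none on $P$, that
\[
\lim_{d\to\infty}d^2\rho_d=\frac{\pi^2}{24}\int_{\KS}J(y)\,\|\nu(y)\|_y^2\,d\HH(y).
\]
Here $\KS$ is the set where $\lambda$ is not differentiable, $\HH$ is surface measure, $\nu$ is the unit normal, $J$ is the jump of $\nabla\lambda$, and $\|\cdot\|_y$ is a norm depending only on $\B$. Moreover:
\begin{enumerate}
\item no polynomial minorants of degree $2d$, however they are computed, achieve a smaller constant;
\item the rescaled error concentrates on $\KS$, with the density displayed above;
\item the norm is explicit for balls, boxes and simplices, which quantifies the observation in \cite{hl} that a tight bounding set speeds up convergence.
\end{enumerate}

For the upper bound we construct local minorants together with their certificates, and average them against a squared kernel. This builds on the polynomial kernel method \cite{ff,ls}. Near a kink we compose the classical extremal majorant of $|t|$ from \cite{bd} with a polynomial that is nearly extremal for Bernstein's inequality on $\B$. The lower bound follows from Poisson summation along suitably chosen lines.

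Section \ref{problem} fixes the setting and Section \ref{results} states the results. In Section \ref{geometry} we evaluate the constant for the usual bounding sets. Proofs are gathered in the appendix.

\section{Problem statement}\label{problem}

Let $P(x,u)$ be a symmetric $m\times m$ polynomial matrix in $x\in\R^n$ and $u\in\R^p$, where $p=0$ is allowed. Let
\[
\U=\{u:a_i(u)\geq0,\ i=1,\ldots,n_a\},\qquad \B=\{x:b_j(x)\geq0,\ j=1,\ldots,n_b\},
\]
with $\U$ and the interior of $\B$ nonempty. As in \cite{hl}, the two lists of polynomials contain $R^2-|u|^2$ and $R^2-|x|^2$ respectively, for some $R\geq1$. Put $w=(u,v)$, $\W=\U\times\{v\in\R^m:v^Tv=1\}$, and
\[
f(x,w)=v^TP(x,u)v,\qquad\lambda(x)=\min_{w\in\W}f(x,w)\quad(x\in\R^n).
\]
Let $Q_d$ be the cone of polynomials $q\,(1-v^Tv)+s_0+\sum_is_ia_i+\sum_jt_jb_j$ in $(x,w)$, where the $s_i,t_j$ are SOS and each summand has degree at most $2d$. For $d$ large enough, the error of the SOS program of \cite[\S3.1]{hl} is
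\begin{equation}\label{sdp}
\rho_d=\inf\Big\{\int_\B(\lambda-g)\,dx\ :\ g\in\R[x]_{2d},\ f-g\in Q_d\Big\}.
\end{equation}
We denote by $g_d$ an optimal solution, or any feasible one with value at most $\rho_d+d^{-3}$. The set $\G_d=\{x\in\B:g_d(x)\geq0\}$ is contained in $\P=\{x\in\B:\lambda(x)\geq0\}$.

Let $E_d$ be the infimum in (\ref{sdp}) when the constraint $f-g\in Q_d$ is relaxed to $g\leq\lambda$ on $\B$. Then $E_d\leq\rho_d$. Multipliers of higher degree, which \cite{hl} also permits, give values between $E_d$ and $\rho_d$.

\begin{problem}{\bf (Asymptotic error)}
Find the leading term of $\rho_d$ as $d\to\infty$, and compare it with that of $E_d$.
\end{problem}

We use two assumptions.
\begin{itemize}
\item[(A1)] $\B$ is the closure of its interior.
\item[(A2)] At each $u\in\U$, the gradients of those $a_i$ that vanish at $u$ are linearly independent.
\end{itemize}
Assumption (A2) is void if $p=0$. It holds for balls, boxes and simplices with their usual descriptions and $R$ large.

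\section{Asymptotics of the hierarchy}\label{results}

\subsection{Kinks of the eigenvalue function}

Let $\partial\lambda(y)$ be the convex hull of the vectors $\nabla_xf(y,w)$, where $w$ minimizes $f(y,\cdot)$ on $\W$. Put
\[
J(y)=\mathrm{diam}\,\partial\lambda(y),\qquad\KS=\{y\in\mathrm{int}\,\B:J(y)>0\}.
\]
Since $\lambda$ is semialgebraic, stratification \cite[Ch.~9]{bcr} gives a closed semialgebraic set $\Z\supset\partial\B$, of dimension less than $n$, outside which $\lambda$ is smooth. It also gives a smooth hypersurface $\Z^\circ$, relatively open in $\Z$, such that $\dim(\Z\setminus\Z^\circ)\leq n-2$ and the restriction of $\lambda$ to $\Z^\circ$ is smooth.

If $w$ is a minimizer at $y$, then $f(\cdot,w)-\lambda$ attains its minimum at $y$. Hence $J=0$ outside $\Z$, and for $y\in\Z^\circ$ the set $\partial\lambda(y)$ is a segment parallel to the unit normal $\nu(y)$. Let $c(y)$ be its midpoint. After removing a set of lower dimension from $\Z^\circ$, we may assume that $c$ and $J$ are continuous on $\Z^\circ$. Taylor's formula for $f$ gives, for $y\in\Z^\circ\cap\B$ and $y+z\in\B$,
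\begin{equation}\label{super}
\lambda(y+z)\leq\lambda(y)+c(y)\cdot z-\tfrac12J(y)|\nu(y)\cdot z|+C|z|^2.
\end{equation}
We write $\HH$ for $(n-1)$-dimensional Hausdorff measure. It is finite on $\Z\cap\B$.

\subsection{The Bernstein norm}

Let $\|\cdot\|_\B$ be the supremum norm on $\B$. For $y\in\B$, let $\Xi_y$ be the closure of
\[
\{\nabla\phi(y)/k\ :\ k\geq1,\ \phi\in\R[x]_k,\ \|\phi\|_\B\leq1\},
\]
and put
\[
\|\xi\|_y=\inf\{t>0:\xi\in t\,\Xi_y\},\qquad\delta(y,h)=\sup_{\xi\in\Xi_y}\xi\cdot h.
\]
Thus $\delta(y,h)$ is the best constant in Bernstein's inequality $|\partial_h\phi(y)|\leq\delta(y,h)\,k\,\|\phi\|_\B$. It is known as the Markov pseudometric of $\B$, see \cite{blw,blmr}. Affine polynomials show that $\|\xi\|_y\leq2R|\xi|$.

\begin{lemma}\label{body}
Let $y\in\B$.

{\rm(a)} The set $\Xi_y$ is convex and symmetric. It contains $\nabla\phi(y)/(k\sqrt{1-\phi(y)^2})$ whenever $\phi\in\R[x]_k$ and $\|\phi\|_\B<1$.

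{\rm(b)} If $\|\xi\|_y<1$, there are $k\geq1$ and $\phi\in\R[x]_k$ with $\|\phi\|_\B<1$, $\phi(y)=0$ and $\nabla\phi(y)=k\xi$.

{\rm(c)} If $y\in\Z^\circ\cap\partial\B$, then $\|\nu(y)\|_y=0$.
\end{lemma}

The proof is in \S\ref{proof-body}. At an interior point $\Xi_y$ is bounded, by the univariate Bernstein inequality. There $\|\cdot\|_y$ is a norm, and by convexity
\begin{equation}\label{dual}
\|\xi\|_y=\sup_{h\neq0}\ |\xi\cdot h|/\delta(y,h).
\end{equation}
Since $\delta(\cdot,h)$ is lower semicontinuous, this norm is Borel measurable in $y$.

\subsection{Convergence}

Define a finite measure on $\B$, and its mass, by
\[
d\mathfrak m(y)=\frac{\pi^2}{24}\,J(y)\,\|\nu(y)\|_y^2\,1_{\KS}(y)\,d\HH(y),\qquad\kappa=\mathfrak m(\B).
\]
Note that $\kappa>0$ if and only if $\KS$ has dimension $n-1$. The following is our main result.

\begin{theorem}\label{main}
{\rm(a)} Without further assumptions, $\rho_d=O(d^{-2}\log^4d)$, and the whole sequence $(g_d)$ converges to $\lambda$ almost everywhere and almost uniformly on $\B$.

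{\rm(b)} Under {\rm(A1)}, $\liminf d^2E_d\geq\kappa$.

{\rm(c)} Under {\rm(A2)}, $\limsup d^2\rho_d\leq\kappa$.

{\rm(d)} Under {\rm(A1)} and {\rm(A2)},
\[
\lim_{d\to\infty}d^2\rho_d=\lim_{d\to\infty}d^2E_d=\kappa,
\]
and the measures $d^2(\lambda-g_d)\,dx$ on $\B$ converge weakly to $\mathfrak m$.
\end{theorem}

The proof occupies \S\S\ref{proof-a}--\ref{proof-c}. Only part (a) uses the recent work \cite{zg}.

Assumption (A2) cannot be omitted, and the bound in (a) is attained. Indeed, describe $\U\subset\R^3$ by $u_1$, $u_2$, $u_1u_2u_3+u_3^5$ and $1-|u|^2$. By \cite[Theorem 2.4]{b26}, a certificate of order $d$ for $u_3+\epsilon$ forces $\epsilon\geq cd^{-2}\log^4d$; see \cite{zg} for a similar example. Take $m=1$, $P=u_3+1-|x|^2$ and $\B$ the unit ball, so that $\kappa=0$. Fixing $x\in\B$ and $v=1$ in the certificate for $f-g_d$ gives $\lambda(x)-g_d(x)\geq cd^{-2}\log^4d$.

\subsection{Volume of the inner approximations}

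Convergence in volume needs a hypothesis on $\{\lambda=0\}$, which is left implicit in \cite{hl}. For instance, if $P=\mathrm{diag}(0,1-x^2)$ and $\B=[-2,2]$, then every $\G_d$ is finite. When $\{x\in\B:\lambda(x)=0\}$ is a null set, \L ojasiewicz's inequality gives $C,\alpha>0$ with
\begin{equation}\label{margin}
\vol\{x\in\B:0\leq\lambda(x)\leq t\}\leq Ct^\alpha\qquad(t>0).
\end{equation}

\begin{corollary}\label{volume}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(\ref{margin})}. Then $\vol(\P\setminus\G_d)=O(d^{-2\alpha/(1+\alpha)})$. If $\HH(\KS\cap\{\lambda=0\})=0$, then $O$ can be replaced by $o$.
\end{corollary}

See \S\ref{proof-volume} for the proof.

\subsection{Thin eigenvalue crossings}

Without parameters, eigenvalues typically cross in codimension two, so that $\kappa=0$. The order of $\rho_d$ is then governed by the difference $\gap(x)$ between the two least eigenvalues of $P(x)$.

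\begin{theorem}\label{thin}
Let $p=0$, $m\geq2$ and $0<\alpha\leq2$.

{\rm(a)} If $\vol\{x\in O:\gap(x)\leq t\}=O(t^\alpha)$ for a bounded neighbourhood $O$ of $\B$, then $\rho_d=O(d^{-1-\alpha})$.

{\rm(b)} Suppose in addition that the least eigenvalue has multiplicity two at some $x_0\in\mathrm{int}\,\B$, that $\liminf_{t\downarrow0}\gap(x_0+th)/t>0$ for some $h$, and that $\liminf_{t\downarrow0}t^{-\alpha}\vol\{x\in O':\gap(x)\leq t\}>0$ for every neighbourhood $O'$ of $x_0$. Then $\rho_d$ and $E_d$ are both of exact order $d^{-1-\alpha}$.
\end{theorem}

The proof is in \S\ref{proof-thin}. Nondegenerate conical crossings have $\alpha=2$, which gives the order $d^{-3}$.

\subsection{Example}

The first example of \cite{hl} is
\[
P(x)=\left[\begin{array}{cc}1-16x_1x_2&x_1\\x_1&1-x_1^2-x_2^2\end{array}\right].
\]
Here $\gap(x)^2=4x_1^2+(x_1^2+x_2^2-16x_1x_2)^2$. The gap vanishes only at the origin, and nearby it is comparable to $|x_1|+x_2^2$. Theorem \ref{thin} applies with $\alpha=3/2$. Hence $\rho_d$ is of exact order $d^{-5/2}$, on the unit box as well as on the unit disk.

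\section{Geometry of the bounding set}\label{geometry}

\subsection{Balls, boxes and simplices}

Shrinking $\B$ can only decrease the set $\KS$ and the norm $\|\cdot\|_y$, hence also $\kappa$. For balls, boxes and simplices the norm is dual to the well-known Baran metric \cite{blw}.

\begin{lemma}\label{norms}
Let $y\in\mathrm{int}\,\B$. If $\B$ is the unit ball, then $\|\xi\|_y^2=|\xi|^2-(\xi\cdot y)^2$. If $\B=[-1,1]^n$, then $\|\xi\|_y=\sum_i|\xi_i|\sqrt{1-y_i^2}$. If $\B$ is a simplex with vertices $V_i$ and barycentric coordinates $\beta_i$, then $\|\xi\|_y^2=\sum_i\beta_i(y)\,(\xi\cdot(V_i-y))^2$.
\end{lemma}

For completeness we give a proof in \S\ref{proof-norms}.

\subsection{A robust inequality}

Let $P(x,u)=\frac12+u_1x_1+u_2x_2$, and let $\U=\{|u_1|+|u_2|\leq1\}$ be described by its four sides, with $R=2$. Then $\lambda(x)=\frac12-\max_i|x_i|$ has kinks along the two diagonals, with $J=\sqrt2$. Theorem \ref{main} gives $\rho_d\sim4\pi^2/(9d^2)$ on the unit box and $\rho_d\sim\sqrt2\pi^2/(6d^2)$ on the unit disk. The tighter bounding set nearly halves the error.

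\subsection{Second degree stability region}

The Hermite matrix of $z^2+x_1z+x_2$ is
\[
P(x)=(1-x_2)\left[\begin{array}{cc}1+x_2&x_1\\x_1&1+x_2\end{array}\right].
\]
Let $\B$ be the stability triangle, with vertices $(\pm2,1)$ and $(0,-1)$. On $\B$ we have $\lambda=(1-x_2)(1+x_2-|x_1|)$. Along $x_1=0$ we find $J=2(1-x_2)$ and $\|\nu\|_x^2=2(1+x_2)$. Therefore $\rho_d\sim2\pi^2/(9d^2)$.

\section{Conclusion}

Under (A1) and (A2), if $\lambda$ has a kink along a hypersurface in the interior of $\B$, then $\rho_d/E_d\to1$. In this situation neither higher multiplier degrees nor stronger certificates can improve the leading term of the error. We do not claim that the volume bound of Corollary \ref{volume} is sharp, and we have not treated the nested and convex variants of \cite{hl}.

\section{Appendix}

Constants $C,c>0$ may change from line to line and never depend on $d$ or $r$. The Chebyshev polynomials are denoted by $T_k$ and $U_k$, and $\D=\{x:|x|\leq R\}$.

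\subsection{Proof of Lemma \ref{body}}\label{proof-body}

\begin{proof}
Define $\Xi^0_y\subset\Xi_y$ in the same way as $\Xi_y$, with the extra condition $\phi(y)=0$. We use the following observation.

$(*)$ Let $c_I$ be finitely many fixed functions, smooth near $\B$. Let $\psi_k=\sum_Ic_Iq_{I,k}$, where the $q_{I,k}\in\R[x]_k$ are uniformly bounded on $\B$. If $\|\psi_k\|_\B\leq1$, $\psi_k(y)=0$ and $\nabla\psi_k(y)/k\to\xi$, then $\xi\in\Xi_y^0$.

To see this, replace each $c_I$ by a polynomial that is close to it on $\B$ and has the same value and gradient at $y$. This turns $\psi_k$ into a polynomial of degree at most $k+C_\epsilon$ and norm at most $1+\epsilon$. Let $k\to\infty$ and then $\epsilon\to0$.

(a) For $i=1,2$ let $\phi_i\in\R[x]_{k_i}$ with $\|\phi_i\|_\B<1$, and let $t_i\geq0$ with $t_1+t_2\leq1$. Put $\theta_i=\arccos\phi_i$, $l_i=\lfloor kt_i/k_i\rfloor$ and $\psi_k=\sin\sum_il_i(\theta_i(y)-\theta_i)$. Since
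\[
e^{\mathrm il\theta_i}=T_l(\phi_i)+\mathrm i\sqrt{1-\phi_i^2}\;U_{l-1}(\phi_i),
\]
observation $(*)$ applies, and $\sum_it_i\nabla\phi_i(y)/(k_i\sqrt{1-\phi_i(y)^2})\in\Xi^0_y$. Decreasing the $t_i$ removes the square roots. Taking closures, we see that $\Xi_y=\Xi_y^0$ and that this set is convex. Symmetry is clear.

(b) We have $\xi\in t\,\Xi^0_y$ for some $t<1$. So there is $\phi_0\in\R[x]_k$ with $\|\phi_0\|_\B\leq t$ and $\phi_0(y)=0$, such that $e=\xi-\nabla\phi_0(y)/k$ satisfies $4R|e|<1-t$. If $e\neq0$, let $k'\in\{k-1,k\}$ be odd, and add to $\phi_0$ the multiple of $T_{k'}(e\cdot(x-y)/(2R|e|))$ whose gradient at $y$ is $ke$. This term vanishes at $y$ and has norm at most $4R|e|$.

(c) Near $y$, each side of $\Z^\circ$ is either contained in $\B$ or disjoint from it, because $\partial\B\subset\Z$. At least one side is disjoint from $\B$. Hence there is $y'\neq y$ on the normal line such that $|x-y'|\geq|y-y'|$ on $\B$. Apply (a) to $\phi=t\,(1-(|x-y'|^2-|y-y'|^2)/C)$, with $C$ large, and let $t\uparrow1$.
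\end{proof}

\subsection{Proof of Lemma \ref{norms}}\label{proof-norms}

\begin{proof}
For the lower bounds we use the inscribed ellipse method \cite{sa}. Suppose that a curve $A_0+A_1\cos t+A_2\sin t$ in $\B$ passes through $y$ with velocity $h$. The trigonometric Bernstein inequality gives $\delta(y,h)\leq1$, so $\|\xi\|_y\geq|\xi\cdot h|$.

For the ball and $|\xi|=1$, write $y=\xi\cos t_0+y'\sin t_0$ with $y'\perp\xi$, $|y'|\leq1$, and use the curve $\xi\cos t+y'\sin t$. For the box use $(\cos(\arccos y_i\pm t))_i$ with suitable signs. In both cases the upper bound follows from Lemma \ref{body}(a) with linear $\phi$.

For the simplex put $A_i=\sqrt{\beta_i(y)}$ and $B_i=A_i\,\xi\cdot(V_i-y)$, and scale $\xi$ so that $|B|=1$. The vectors $A,B$ are then orthonormal. The curve with barycentric coordinates $(A_i\cos\frac t2+B_i\sin\frac t2)^2$ has $\xi\cdot h=1$. Conversely,
\[
\psi_k=\mathrm{Im}\Big(\sum_i(A_i+\mathrm iB_i)\sqrt{\beta_i}\Big)^{2k}
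\]
satisfies $\psi_k(y)=0$ and $\nabla\psi_k(y)=k\xi$, and $|\psi_k|\leq1$ for all choices of signs of the square roots. Write $\psi_k=\sum_Iq_{I,k}\prod_{i\in I}\sqrt{\beta_i}$ with $q_{I,k}\in\R[x]_k$. Averaging over signs shows that each summand is bounded by $1$. Carry out this construction for a simplex containing $\B$ in its interior, apply $(*)$, and let that simplex shrink to $\B$.
\end{proof}

\subsection{Auxiliary results on certificates}

The first lemma is standard, compare \cite{dv,zg}.

\begin{lemma}\label{small}
Let $\xi_1,\ldots,\xi_M\in\R[x,w]$ be fixed, with $1-\xi_i^2\in\bigcup_kQ_k$; for instance, the coordinates of $(x,w)/R$. If $q$ has degree at most $r\geq1$ and $|q|\leq1$ on $[-1,1]^M$, then $Cr^M+q(\xi)\in Q_{Cr}$.
\end{lemma}

\begin{proof}
The coefficients of $q$ in the basis $T_\beta=\prod_iT_{\beta_i}(t_i)$ are at most $2^M$ in modulus. Now use $2(1\pm T_\beta)=(1\pm T_\beta)^2+1-T_\beta^2$ and
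$1-T_\beta^2=\sum_i(1-t_i^2)\,U_{\beta_i-1}(t_i)^2\prod_{l<i}T_{\beta_l}(t_l)^2$.
\end{proof}

Put $\varepsilon_r=r^{-5/2}$ if (A2) holds, and $\varepsilon_r=r^{-2}\log^4r$ otherwise. Let $\|F\|$ be the largest modulus of a coefficient of $F$.

\begin{lemma}\label{putinar}
For each $k$ there are $C$ and $r_0$ such that $F+C\|F\|\varepsilon_r\in Q_r$ for all $r\geq r_0$ and all $F\in\R[x,w]_k$ that are nonnegative on $\D\times\W$.
\end{lemma}

Under (A2), the better exponent $4$ is announced in \cite[Theorem 2.19]{b26} for each fixed $F$. We need uniformity in $F$, and any exponent above $2$ suffices, so we give a direct proof. It combines a lift to a cube, in the spirit of \cite{hvz,b26}, with a localization in the style of \cite{fp}.

\medskip
\begin{proof}
By \cite[Theorem 1.1]{zg}, for a fixed Archimedean quadratic module (equality constraints allowed), a polynomial of bounded degree and norm that is at least $\epsilon$ on the nonempty feasible set has a certificate of degree $O(\epsilon^{-1/2}\log^2(2/\epsilon))$, uniformly. This gives the general case.

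Assume (A2) and $\|F\|\leq1$. All bounds below are uniform in $F$. Write $z=(x,w)$ and $c_0=1-v^Tv$, and let $c_1,\ldots,c_l$ be the $a_i$ together with $R^2-|x|^2$. By Lemma \ref{small} we may scale them so that $1-c_i\in Q_C$. Then $c_i(1-c_i)=c_i(1-c_i)^2+(1-c_i)c_i^2\in Q_C$, so Lemma \ref{small} applies to $\xi=(z/R,2c_1-1,\ldots,2c_l-1)$.

{\it Step 1: lifting.} On the box $\Omega=[-R,R]^{n+p+m}\times[0,1]^l$ we can write
\begin{equation}\label{lift}
F(z)=G(z,s)+H_0(z,s)c_0(z)+\sum_{i\geq1}H_i(z,s)(c_i(z)-s_i),
\end{equation}
where $G\geq0$ and the $H_i$ are smooth, with bounded derivatives of each order. By a partition of unity it suffices to do this locally. Near a point where $c_0$ or some $c_i-s_i$ is nonzero, take $G=0$ and divide. At any other point, $z\in\D\times\W$, and $c_0$ and the active $c_i$ are part of a local coordinate system for $z$. Replacing these coordinates by $0$ and $s_i$ defines a point $\Pi(z,s)\in\D\times\W$. Take $G=F\circ\Pi$ and use Hadamard's lemma.

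{\it Step 2: smooth squares.} Identify $\Omega$ with $[-1,1]^M$, with coordinates $t_i=\cos\theta_i$, and put $\tau=r^{-5/6}$. Call a function tame if its derivatives of order $j$ in $\theta\in\R^M$ are $O(\tau^{-j})$ for each $j\geq0$. We claim that $G+C\tau^3$ is a sum of $O(\tau^{-M})$ terms $h^2$ or $(1\pm t_i)h^2$, with $h$ tame.

Fix a large constant $A$. In one variable, choose $O(1/\tau)$ tame functions whose squares sum to $1$, each of one of two types. An interior function is supported in $|\theta-\theta_0|\leq\tau$, where $A\tau\leq\theta_0\leq\pi-A\tau$. To it we attach the coordinate $\zeta=(t-\cos\theta_0)/(4\sqrt M\tau\sin\theta_0)$. An end function is supported within $(A+1)\tau$ of $\theta=0$ or $\theta=\pi$. To it we attach $\zeta=(1\mp t)/((A+1)\tau)^2$. In both cases $\zeta$ satisfies the tame bounds on the support.

Let $\chi$ be a product of $M$ such functions, with interior coordinates $\zeta'$ and end coordinates $\zeta''$. For large $A$ the set $\{|\zeta'|\leq1,\ 0\leq\zeta_i''\leq1\}$ lies in the cube, while $|\zeta'|\leq\frac12$ and $\zeta_i''\leq\frac12$ on the support of $\chi$. Each derivative of $G$ in $\zeta'$ gains a factor $\tau$, and each derivative in $\zeta''$ gains $\tau^2$. Hence on that set
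\[
G=q(\zeta')+\sum_i\beta_i\zeta_i''+e,
\]
where $q$ is quadratic, $\beta_i=O(\tau^2)$, and $e$ and all its $\zeta$-derivatives are $O(\tau^3)$. Say $|e|\leq C_1\tau^3$. Since $G\geq0$, there is a bounded constant $C_2\geq0$ with
\[
G+3C_1\tau^3=\Big(q-\min_{|\zeta'|\leq1}q\Big)+\sum_i\big(\beta_i\zeta_i''-\min(\beta_i,0)\big)+C_2+(e+2C_1\tau^3).
\]
By the S-lemma, the first term is a sum of at most $M+1$ squares of affine functions and a nonnegative multiple of $1-|\zeta'|^2$. These summands are bounded on the unit ball, so their coefficients are bounded. Each term of the sum over $i$ is $|\beta_i|\zeta_i''$, which is a bounded multiple of $1\mp t_i$, or $|\beta_i|(1-\zeta_i'')$. On the support of $\chi$, the functions $1-|\zeta'|^2$, $1-\zeta_i''$ and $\tau^{-3}e+2C_1$ are bounded away from zero, so their square roots times $\chi$ are tame. Multiplying by $\chi^2$ and summing over $\chi$ proves the claim.

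{\it Step 3: truncation.} Since $r\tau=r^{1/6}$, truncating the cosine series of a tame function at frequency $r$ gives a polynomial in $t$ whose error is smaller than any power of $1/r$. Truncate the functions $h$ and $H_i$. By (\ref{lift}), $F+C\tau^3$ equals the resulting expression plus a polynomial of degree $O(r)$ that is $O(r^{-M-3})$ on $\Omega$. Substitute $s_i=c_i(z)$, so that $t=\xi$. As $1\pm\xi_i\in Q_C$, Lemma \ref{small} gives $F+Cr^{-5/2}\in Q_{Cr}$. It remains to rescale $r$.
\end{proof}

We now introduce the kernel. Let $\Y=[-R-1,R+1]^n$ and $R_1=3R\sqrt n$. For a large fixed integer $a$ put
\[
K_r(z)=c_r\big(T_{2r+1}(|z|/R_1)/|z|\big)^{2a}\quad(z\in\R^n),\qquad\int_{|z|\leq1}K_r=1.
\]
This is the square of a polynomial of degree $O(r)$. From $|T_{2r+1}(t)|=|\sin((2r+1)\arcsin t)|$ we get $K_r(z)\leq Cr^n(1+r|z|)^{-2a}$ for $|z|\leq R_1$. With $k_0=\max(4,\deg P)$, we choose $a$ so that
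\begin{equation}\label{kernel}
\int_{|z|\leq R_1}K_r|z|^j\leq Cr^{-j}\ \ (0\leq j\leq2k_0),\qquad K_r(z)\leq Cr^{-(n+p+m)-3}\ \ (1\leq|z|\leq R_1).
\end{equation}
Recall that the average of a bounded measurable map with values in a finite-dimensional convex set belongs to that set.

\begin{lemma}\label{glue}
There is an integer $C_0$ with the following property. Let $(q_y)_{y\in\Y}$ be a bounded measurable family in $\R[x]$ with $f-q_y\in Q_k$. Then, for large $r$,
\[
\rho_{k+C_0r}\leq\int_\Y\int_\B K_r(x-y)\,(\lambda(x)-q_y(x))\,dx\,dy+Cr^{-3}.
\]
\end{lemma}

\begin{proof}
By (\ref{kernel}), the polynomial $e_r(x)=1-\int_\Y K_r(x-y)\,dy$ is $O(r^{-(n+p+m)-3})$ on $[-R,R]^n$. So $e_rf+Cr^{-3}\in Q_{Cr}$ by Lemma \ref{small}. Put $g=\int_\Y K_r(\cdot-y)q_y\,dy-Cr^{-3}$. Then
\[
f-g=\int_\Y K_r(\cdot-y)(f-q_y)\,dy+(e_rf+Cr^{-3})\in Q_{k+C_0r}.
\]
The same equality with $\lambda$ in place of $f$ gives the bound.
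\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}\label{proof-a}

On each ball, $\lambda$ is Lipschitz and $\lambda-C|x|^2$ is concave. Hence the distributional Laplacian $\Delta\lambda$ is a measure. Let $\mu$ be the restriction of $|\Delta\lambda|$ to $\Y$. Testing the positive measure $C-\Delta\lambda$ against a cutoff shows that a ball of radius $t\leq1$ has $\mu$-measure $O(t^{n-1})$. Thus $\mu$ is finite and $\mu(\Z\setminus\Z^\circ)=0$.

\begin{lemma}\label{coarse}
After increasing $C_0$, for large $r$ there are $q^0\in\R[x]$ and a function $\psi_r\geq0$ such that $f-q^0\in Q_{C_0r}$,
\[
\lambda-q^0\leq\psi_r*\mu+C(r^{-2}+\varepsilon_r)\ \mbox{ a.e.\ on }\B,\qquad\int\psi_r\leq Cr^{-2},\qquad\int|z|^2\psi_r\leq Cr^{-4}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{putinar},
\[
\int_\Y K_r(x-y)\,\big(f(y,w)-\lambda(y)+C\varepsilon_r\big)\,dy\in Q_{Cr}.
\]
Since $K_r$ is even, the polynomial $\int_{|z|\leq1}K_r(z)(f(x,w)-f(x-z,w))\,dz$ has bounded degree and coefficients $O(r^{-2})$. It differs from $f-\int_\Y K_r(x-y)f(y,w)\,dy$ by a polynomial of degree $O(r)$ which, like $e_r$, is $O(r^{-(n+p+m)-3})$ on $[-R,R]^{n+p+m}$. By Lemma \ref{small} we may therefore take
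\[
q^0(x)=\int_\Y K_r(x-y)\lambda(y)\,dy-C(r^{-2}+\varepsilon_r).
\]
Let $\omega_n$ be the area of the unit sphere of $\R^n$. Put $\psi_r(z)=0$ for $|z|>1$, and otherwise
\[
\psi_r(z)=\int_{|z|}^1\frac1{\omega_nt^{n-1}}\Big(\int_{t\leq|z'|\leq1}K_r(z')\,dz'\Big)dt.
\]
Then $-\Delta\psi_r$ is the Dirac mass at $0$ minus $K_r1_{|z|\leq1}$. Convolving this identity with $\lambda$ gives the bound on $\lambda-q^0$. Testing it against $|z|^2$ and $|z|^4$ gives the other two bounds.
\end{proof}

Integration over $\B$ gives $\rho_{C_0r}\leq C(r^{-2}+\varepsilon_r)$, and the rate in (a) follows because $\rho_d$ is nonincreasing. In particular $\sum_d\int_\B(\lambda-g_d)<\infty$. The integrands are nonnegative, so $g_d\to\lambda$ almost everywhere, and almost uniformly by Egorov's theorem.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}(b)}\label{proof-b}

Assume (A1). Paw\l ucki and Ple\'sniak \cite{pp} proved that a compact subanalytic set which is the closure of its interior is uniformly polynomially cuspidal, and that its extremal function is H\"older continuous. Consequently there are $C,\alpha>0$ such that a ball of radius $t\leq1$ centred in $\B$ meets $\B$ in volume at least $t^{1/\alpha}/C$, and
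\begin{equation}\label{hcp}
|q(z)|\leq(1+C\,\dist(z,\B)^\alpha)^N\|q\|_\B\qquad(q\in\R[x]_N,\ z\in\mathbb C^n,\ \dist(z,\B)\leq1).
\end{equation}
By Cauchy's estimates, $|\nabla q|\leq CN^{1/\alpha}\|q\|_\B$ within distance $N^{-1/\alpha}/2$ of $\B$. So $|q|\geq\frac12\|q\|_\B$ on a ball of radius $cN^{-1/\alpha}$ centred in $\B$. Hence, for some $A$ and all $N\geq2$,
\begin{equation}\label{markov}
\|\nabla q\|_\B\leq N^A\|q\|_\B,\qquad\|q\|_\B\leq N^A\int_\B|q|.
\end{equation}

\begin{lemma}\label{higher}
Let $y\in\mathrm{int}\,\B$, $|h|=1$ and $\beta>\delta(y,h)$. There is $s>0$ such that, for all large $N$, all $q\in\R[x]_N$ and all $k\leq N^{1/4}$,
\[
|\partial_h^kq(x)|\leq(\beta N)^k\|q\|_\B\qquad(|x-y|\leq s).
\]
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $(1+5\epsilon)\delta(y,h)<\beta$, and put $\omega(z)=(1-|z-y|^2/(4R^2))^{\lceil\epsilon N\rceil}$. If $s$ is small and $|x-y|\leq2s$, then
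\[
|q(z+x-y)|\,\omega(z)\leq\|q\|_\B\qquad(z\in\B).
\]
Indeed, $z+x-y\in\B$ for $z$ in a fixed neighbourhood of $y$, and outside that neighbourhood the decay of $\omega$ beats the growth in (\ref{hcp}).

The polynomial $z\mapsto q(z+x-y)\omega(z)^2$ has degree at most $(1+5\epsilon)N$, and its gradient at $y$ is $\nabla q(x)$. With $\varrho=sN^{-1/4}$, the definition of $\delta$ gives
\[
|\partial_hq(x)|\leq\beta N\max\Big\{\sup_{|x'-x|\leq\varrho}|q(x')|,\ e^{-c\sqrt N}\|q\|_\B\Big\}.
\]
Apply this to $\partial_h^kq$. By (\ref{markov}), $e^{-c\sqrt N}\|\partial_h^kq\|_\B\leq\|q\|_\B$ for $k\leq N^{1/4}$ and $N$ large. Induction on $k$ gives the required bound for $|x-y|\leq2s-k\varrho$.
\end{proof}

\begin{lemma}\label{lower}
Let $q_d\in\R[x]_{2d}$ satisfy $q_d\leq\lambda$ on $\B$. If, along a subsequence, the measures $d^2(\lambda-q_d)\,dx$ on $\B$ converge weakly to a finite measure $\sigma$, then $\sigma\geq\mathfrak m$.
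\end{lemma}

\begin{proof}
We work along the subsequence and put $N=2d$. By (\ref{markov}), $\|q_d\|_\B\leq CN^A$. Fix $y\in\Z^\circ\cap\mathrm{int}\,\B$, a unit vector $h$, numbers $\beta'>\beta>\delta(y,h)$, and a small $t_0>0$.

The function $\ell(t)=\lambda(y+th)$ is semialgebraic, and $\ell-Ct^2$ is concave near $0$. By Danskin's formula, $\ell'$ drops by $J_h=J(y)|\nu(y)\cdot h|$ at $0$. So, on $[-t_0,t_0]$, the measure $\ell''$ is an atom of mass $-J_h$ at $0$ plus an integrable function.

Let $\chi(t)=\exp(-t^2/(t_0^2-t^2))$ for $|t|<t_0$, and $\chi=0$ elsewhere. This Gevrey cutoff satisfies $|\chi^{(i)}|\leq(Ci^2)^i$ for $i\geq1$. Put $F(t)=\chi(t)(\lambda-q_d)(y+th)\geq0$, and write $\widehat F(\xi)=\int F(t)e^{-\mathrm i\xi t}dt$. Poisson summation at the nodes $2\pi(i+\frac12)/(\beta'N)$, $i\in\mathbb Z$, shows that $\sum_{l\in\mathbb Z}(-1)^l\widehat F(l\beta'N)\geq0$. That is,
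\[
\int F\geq\sum_{l\neq0}(-1)^{l+1}\widehat F(l\beta'N).
\]
By the Riemann--Lebesgue lemma, $\widehat{\chi\ell}(\xi)=(J_h+o(1))/\xi^2$ as $|\xi|\to\infty$. Hence $\chi\ell$ contributes $(\frac{\pi^2}6J_h+o(1))/(\beta'N)^2$ to the right side. For the part containing $q_d$, integrate by parts $k=\lfloor N^{1/4}\rfloor$ times. By Leibniz's rule and Lemma \ref{higher}, its contribution is at most
\[
CN^A\Big(\frac{\beta N+Ck^2}{\beta'N}\Big)^k=o(N^{-2})
\]
in modulus. Letting $\beta'\downarrow\delta(y,h)$, we obtain for every small $t_0$
\begin{equation}\label{line}
\liminf_d\ d^2\int_{-t_0}^{t_0}(\lambda-q_d)(y+th)\,dt\geq\frac{\pi^2}{24}\,\frac{J(y)|\nu(y)\cdot h|}{\delta(y,h)^2}.
\end{equation}

Near a point of $\Z^\circ\cap\mathrm{int}\,\B$ where $\nu\cdot h\neq0$, the map $(y,t)\mapsto y+th$ is a diffeomorphism with Jacobian $|\nu(y)\cdot h|$. Let $\Gamma\subset\Z^\circ$ be compact and close to that point. Weak convergence, Fatou's lemma and (\ref{line}) give
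\[
\sigma(\Gamma+[-t_0,t_0]h)\geq\frac{\pi^2}{24}\int_\Gamma J(y)\,\frac{(\nu(y)\cdot h)^2}{\delta(y,h)^2}\,d\HH(y).
\]
Letting $t_0\to0$ gives the same bound for $\sigma(\Gamma)$. By inner regularity it extends to all Borel sets $\Gamma\subset\KS\cap\Z^\circ$. A measure that dominates countably many densities dominates their supremum. Taking a countable dense set of directions $h$ and using (\ref{dual}), we get $\sigma\geq\mathfrak m$.
\end{proof}

If $\liminf d^2E_d$ is finite, take nearly optimal minorants along a subsequence that realizes it. A further subsequence of the error measures converges weakly, and the limit has mass $\liminf d^2E_d$. By Lemma \ref{lower} this mass is at least $\kappa$.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}(c) and (d)}\label{proof-c}

We begin with the classical construction by Gauss quadrature \cite{bd}.

\begin{lemma}\label{uni}
For each $l\geq2$ there is a polynomial $M_l$ of degree less than $4l$ such that $\Phi_l(t)=M_l(t)-|t|$ is nonnegative on $\R$ and
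$\int_{-1}^1\Phi_l\leq(\frac{\pi^2}{48}+o(1))\,l^{-2}$. The function $\theta\mapsto\Phi_l(\cos\theta)$ is bounded by $C$ and has Lipschitz constant at most $C\log l$.
\end{lemma}

\begin{proof}
Let $M_l(t)=H(t^2)$, where $H$ has degree at most $2l-1$ and interpolates $\sqrt s$ to first order at the squares of the $l$ positive zeros of $T_{2l}$. The derivative of $\sqrt s$ of order $2l$ is negative, so $H(s)\geq\sqrt s$ for all $s\geq0$. Gauss--Chebyshev quadrature with $2l$ nodes is exact for $M_l$, whence
\[
\int_{-1}^1\frac{\Phi_l(t)}{\sqrt{1-t^2}}\,dt=\frac{\pi}{2l\sin(\pi/4l)}-2\sim\frac{\pi^2}{48l^2}.
\]
It follows that the Fourier coefficients of $M_l(\cos\theta)$ and $|\cos\theta|$ differ by $O(l^{-2})$. So the coefficient of index $j$ of $M_l(\cos\theta)$ is $O((1+|j|)^{-2})$, and it vanishes for $|j|\geq4l$. This gives the last assertion.
\end{proof}

From now on we assume (A2).

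\begin{lemma}\label{kink}
Let $y_0\in\Z^\circ\cap\B$ and $\gamma>\|\nu(y_0)\|_{y_0}$. Then $y_0$ has a neighbourhood $O$ with the following property. Let $\Gamma\subset O\cap\Z^\circ\cap\B$ be compact and let $0<\eta<1$. For all large $r$ and all integers $D\in[r,r^2]$ there are a continuous family $(q_y)_{y\in\Gamma}$ in $\R[x]$ and a function $\Psi\geq0$ such that $f-q_y\in Q_{D+r}$ and
\begin{gather*}
\lambda(x)-q_y(x)\leq\Psi(x)+2\eta\,(r^{-1}+r|x-y|^2)\qquad(x\in\B),\\
D^2\int_\B\Psi\leq\frac{\pi^2}{24}\,\gamma^2\,\big(\max_\Gamma J+\eta\big)\big(\HH(\Gamma)+\eta\big).
\end{gather*}
\end{lemma}

\begin{proof}
Orient $\nu$ continuously near $y_0$. Take $k$ and $\phi$ from Lemma \ref{body}(b), with $\xi=\nu(y_0)/\gamma$. By adding small affine functions to $\phi$ we obtain, for $y\in\Z^\circ$ in a neighbourhood $O$ of $y_0$, a continuous family $\phi_y\in\R[x]_k$ with
\[
\|\phi_y\|_\B\leq c_*<1,\qquad\phi_y(y)=0,\qquad\nabla\phi_y(y)=k\nu(y)/\gamma.
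\]
Put $z=x-y$, $J_y=J(y)+\eta$, $l=\lfloor D/2k\rfloor$, and
\[
q_y=\lambda(y)+c(y)\cdot z-\frac{J_y\gamma}{2k}M_l(\phi_y)-\eta\,(r^{-1}+r|z|^2).
\]
In this proof, constants may depend on $\phi$, $\gamma$, $\Gamma$ and $\eta$.

{\it The certificate.} Let $e(y,w)=f(y,w)-\lambda(y)\geq0$. On the compact subset $\{e=0\}$ of $\Gamma\times\W$ we have $\nabla_xf(y,w)=c(y)+\frac12J_y\vartheta\,\nu(y)$, with $\vartheta$ continuous and $|\vartheta|<1$. By the theorems of Tietze and Weierstrass there is a polynomial $\theta(y,w)$, with $|\theta|<1$ on $\Gamma\times\W$, such that
\[
X=\nabla_xf(y,w)-c(y)-\tfrac12J_y\theta\,\nu(y)
\]
satisfies $|X|<\eta$ on $\{e=0\}$. By compactness, $|X|\leq\eta+Ae$ on $\Gamma\times\W$ for some $A>0$. Therefore, on $\D\times\W$,
\[
F_y:=f-\lambda(y)-c(y)\cdot z-\frac{J_y\gamma}{2k}\,\theta\phi_y=e+X\cdot z+O(|z|^2)\geq-\eta|z|-C|z|^2.
\]
Here we use $|X|\leq\eta+Ae$ if $|z|\leq1/A$, and the boundedness of $X$ otherwise.

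For large $r$, the polynomial $F_y+\eta/(2r)+\eta r|z|^2$ is thus nonnegative on $\D\times\W$. It has bounded degree and norm $O(r)$. Since $r\varepsilon_r=o(1/r)$, Lemma \ref{putinar} gives $F_y+\eta(r^{-1}+r|z|^2)\in Q_r$. The same lemma gives $1\pm\theta(y,\cdot)\in Q_r$. Finally,
\begin{multline*}
f-q_y=F_y+\eta(r^{-1}+r|z|^2)\\
+\frac{J_y\gamma}{4k}\Big[(1+\theta)\big(M_l(\phi_y)+\phi_y\big)+(1-\theta)\big(M_l(\phi_y)-\phi_y\big)\Big].
\end{multline*}
The univariate polynomials $M_l(t)\pm t$ are nonnegative on $\R$, hence SOS, and $\deg M_l(\phi_y)\leq2D$. So $f-q_y\in Q_{D+r}$.

{\it The error.} By (\ref{super}), on $\B$,
\[
\lambda-q_y\leq\frac{J_y\gamma}{2k}\Phi_l(\phi_y)+\frac\eta2|z|+C|z|^2+\eta(r^{-1}+r|z|^2).
\]
Choose a tube $\mathbf T=\{y'+t\nu(y'):y'\in\Gamma^+,\ |t|<t_0\}$, where $\Gamma^+$ is a relatively compact open neighbourhood of $\Gamma$ in $O\cap\Z^\circ$. Take it so small that $kt_0/\gamma\leq c_*$, and that $\HH(\Gamma^+)$ times the supremum of the Jacobian of $(y',t)\mapsto y'+t\nu(y')$ is at most $\HH(\Gamma)+\eta/2$. Put $s=kt/\gamma$ on $\mathbf T$, and define
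\[
\Psi=\frac{(\max_\Gamma J+\eta)\gamma}{2k}\,\Phi_l(s)\,1_{\mathbf T}.
\]
The functions $s$ and $\phi_y$ have the same value and gradient at $y$, so $|s-\phi_y|\leq C|z|^2$ on $\mathbf T$. Outside $\mathbf T$ we have $|z|\geq c$. In both cases Lemma \ref{uni} gives $\frac{J_y\gamma}{2k}\Phi_l(\phi_y)\leq\Psi+C|z|^2\log r$ on $\B$. The pointwise bound follows for large $r$. Moreover,
\[
\int\Psi\leq\big(\max_\Gamma J+\eta\big)\frac{\gamma^2}{2k^2}\big(\HH(\Gamma)+\eta/2\big)\int_{-1}^1\Phi_l .
\]
Since $2kl\sim D$, Lemma \ref{uni} gives the integral bound.
\end{proof}

\noindent{\bf Proof of (c):}
Fix $\tau>0$. By Lusin's theorem, $y\mapsto\|\nu(y)\|_y$ is continuous on a compact subset of $\Z^\circ\cap\B$ whose complement in $\Z\cap\B$ has $\mu$-measure less than $\tau$. Cover this subset by finitely many neighbourhoods from Lemma \ref{kink}, with $\gamma$ close to $\|\nu(y_0)\|_{y_0}$, and so small that $J$ and $\|\nu\|_y$ are nearly constant on their traces. Make the traces disjoint and pass to compact subsets. We obtain disjoint compact sets $\Gamma_i$, with union $\Gamma$, and numbers $\gamma_i$ to which Lemma \ref{kink} applies, such that
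\[
\mu((\Z\cap\B)\setminus\Gamma)<\tau,\qquad\frac{\pi^2}{24}\sum_i\gamma_i^2\,\big(\max_{\Gamma_i}J\big)\,\HH(\Gamma_i)\leq\kappa+\tau.
\]
The second inequality uses Lemma \ref{body}(c) on $\partial\B$.

Fix also $L\geq1$ and small numbers $\epsilon,t,\eta>0$. For large $d$ put $r=\lfloor\epsilon d\rfloor$ and $D=d-(C_0+1)r\geq C_0r$. We apply Lemma \ref{glue} with $k=D+r$. To this end we split $\Y$ into three parts, choose $q_y$ on each, and estimate its contribution to the double integral.

{\it Near the kinks.} Let $\Y_1=\{y:\dist(y,\Gamma)\leq L/r\}$. For $y\in\Y_1$ use the polynomial of Lemma \ref{kink} attached to a measurably chosen nearest point of $\Gamma$. We have $\vol\,\Y_1\leq C_\Gamma L/r$, and $\int_\Y K_r(x-y)\,dy\to1$ uniformly on $\B$. By (\ref{kernel}), the contribution of $\Y_1$ is at most
\[
(\kappa+\tau+C_\Gamma\eta+o(1))\,D^{-2}+C_\Gamma\eta L^3r^{-2}.
\]

{\it The smooth part.} Let $\Y_2=\{y\in\Y:\dist(y,\Z)\geq t\}$. For $y\in\Y_2$, the cubic Taylor polynomial $\Lambda_y$ of $\lambda$ at $y$ satisfies $|\lambda-\Lambda_y|\leq C_t|x-y|^4$ on $\D$. By Lemma \ref{putinar} we may take $q_y=\Lambda_y-C_t|x-y|^4-C_t'\varepsilon_r$. The contribution of $\Y_2$ is $o(r^{-2})$.

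{\it The remainder.} On $\Y_3=\Y\setminus(\Y_1\cup\Y_2)$ take $q_y=q^0$ from Lemma \ref{coarse}. The contribution is at most $\int I\,d\mu+Cr^{-2}\vol\,\Y_3$, where
\[
I(\zeta)=\int_\B\int_{\Y_3}K_r(x-y)\,\psi_r(x-\zeta)\,dy\,dx\leq Cr^{-2}.
\]
Let $\mathbf N_t$ be the set of points within distance $2t$ of both $\Z$ and $\B$. If $\zeta\in\Gamma$ or $\zeta\notin\mathbf N_t$, then $|x-y|+|x-\zeta|\geq L/r$ throughout the integral, for large $r$. The second moments of $K_r$ and $\psi_r$ then give $I(\zeta)\leq Cr^{-2}L^{-2}$. So the contribution of $\Y_3$ is at most
\[
Cr^{-2}\big(L^{-2}+\mu(\mathbf N_t\setminus\Gamma)+\vol(\Y\setminus\Y_2)\big),
\]
where $C$ depends on none of $\tau,\Gamma,L,\epsilon,t,\eta$.

Multiply the three bounds by $d^2$ and let $d\to\infty$. Then let $\eta\to0$, $L\to\infty$ and $t\to0$, in this order. Since $\mathbf N_t\downarrow\Z\cap\B$ and $\vol\,\Z=0$, we get
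\[
\limsup_dd^2\rho_d\leq\frac{\kappa+\tau}{(1-(C_0+1)\epsilon)^2}+\frac{C\tau}{\epsilon^2}.
\]
Let $\tau\to0$ and finally $\epsilon\to0$.\hfill$\Box$

\medskip
\noindent{\bf Proof of (d):}
The two limits follow from (b), (c) and $E_d\leq\rho_d$. Every weak limit point of the measures $d^2(\lambda-g_d)\,dx$ has mass $\kappa$, and it dominates $\mathfrak m$ by Lemma \ref{lower}. Hence it equals $\mathfrak m$.\hfill$\Box$

\subsection{Proof of Corollary \ref{volume}}\label{proof-volume}

\begin{proof}
On $\P\setminus\G_d$ we have $\lambda-g_d>\lambda\geq0$. Hence, for $0<t<b$,
\[
\vol(\P\setminus\G_d)\leq Ct^\alpha+\frac1t\int_{\B\cap\{0\leq\lambda\leq b\}}(\lambda-g_d)+\frac1b\int_\B(\lambda-g_d).
\]
Take $t=\epsilon d^{-2/(1+\alpha)}$. By Theorem \ref{main}(d),
\[
\limsup_d\ d^{2\alpha/(1+\alpha)}\,\vol(\P\setminus\G_d)\leq C\epsilon^\alpha+\epsilon^{-1}\,\mathfrak m\{0\leq\lambda\leq b\}.
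\]
This proves the first claim. For the second, let $b\to0$ and then $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thin}}\label{proof-thin}

\begin{proof}
(a) We use Lemma \ref{glue} with $k=r$. If $\gap(y)\leq1/r$ or $y\notin O$, take $q_y=\lambda(y)-C(r^{-1}+r|x-y|^2)$. Since $\lambda$ is locally Lipschitz and $r\varepsilon_r=o(1/r)$, Lemma \ref{putinar} gives $f-q_y\in Q_r$. By (\ref{kernel}), the inner integral in Lemma \ref{glue} is $O(1/r)$, and it is $O(r^{-3})$ if $y\notin O$.

Otherwise put $s=\gap(y)$ and $\zeta=(x-y)/s$. In a measurably chosen orthonormal eigenbasis of $P(y)$,
\[
P(x)-\lambda(y)I=S_0^2+\sum_{j\geq1}P_j(\zeta).
\]
Here $S_0$ is diagonal, with first entry $0$ and other diagonal entries at least $\sqrt s$, and $P_j$ is homogeneous of degree $j$ with coefficients $O(s)$. For $j=1,2,3$ solve
\[
S_0S_j+S_jS_0+\ell_jI=P_j-\sum_{0<i<j}S_iS_{j-i}
\]
for a scalar form $\ell_j$ and a symmetric matrix form $S_j$ with $(S_j)_{11}=0$. The $(1,1)$ entry determines $\ell_j$, and the other entries determine $S_j$. By induction, their coefficients are $O(s)$ and $O(\sqrt s)$ respectively.

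Put $S=S_0+\cdots+S_3$, $\ell=\lambda(y)+\ell_1+\ell_2+\ell_3$ and $\Theta=\sum_{2\leq|\beta|\leq k_0}\zeta^{2\beta}$. The matrix $P-\ell I-S^2$ has coefficients $O(s)$ and contains only monomials of degrees $4$ to $2k_0$. Split each monomial into two factors of degrees $2$ to $k_0$ and complete squares. This shows that $v^T(P-q_yI)v$ is SOS for $q_y=\ell-Cs\Theta$. Hence $f-q_y\in Q_r$.

Let $S_0^+$ be the pseudoinverse of $S_0$ and $e_1$ the first basis vector. The vector $v=e_1-S_0^+S_1e_1$ satisfies $|v|\geq1$ and $S_0v+S_1e_1=0$, so $|Sv|^2\leq Cs\Theta$. Its Rayleigh quotient gives $\lambda-q_y\leq Cs\Theta$. By (\ref{kernel}) and $rs>1$, the inner integral is $O(r^{-4}s^{-3})$. Therefore
\[
\rho_{(C_0+1)r}\leq C\int_O\min\{r^{-1},\,r^{-4}\gap(y)^{-3}\}\,dy+Cr^{-3}\leq Cr^{-1-\alpha},
\]
by a dyadic decomposition of the values of the gap.

(b) Near $x_0$, the spectral subspace of the two least eigenvalues has an analytic orthonormal frame. So $\lambda=\lambda_0-|X|$ and $\gap=2|X|$, with $\lambda_0$ and $X:\R^n\to\R^2$ analytic near $x_0$, and $\partial_hX(x_0)\neq0$. Let $O'$ be a small ball around $x_0$, and let $\Delta_t^4$ be the central fourth difference with step $th$. If $x\in O'$ and $|X(x)|\leq\epsilon t$, then
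\[
\Delta_t^4\lambda(x)=4t|\partial_hX(x)|+O(\epsilon t+t^2).
\]
Fixing a small $\epsilon$, we get $\int_{O'}|\Delta_t^4\lambda|\geq ct^{1+\alpha}$ for small $t$.

Let $q_d\in\R[x]_{2d}$ be a best approximation of $\lambda$ in $L_1(\B)$. Its error is at most $E_d\leq Cd^{-1-\alpha}$. Apply the interior $L_1$ Bernstein inequality, along lines parallel to $h$, to the differences $q_j-q_{\lfloor j/2\rfloor}$ for $j=d,\lfloor d/2\rfloor,\ldots$ Summing, we find that $\partial_h^4q_d$ has $L_1$ norm $O(d^{3-\alpha})$ on a fixed neighbourhood of the closure of $O'$. Hence
\[
ct^{1+\alpha}\leq16E_d+Ct^4d^{3-\alpha}.
\]
Taking $t=\epsilon'/d$ with $\epsilon'$ small gives $E_d\geq cd^{-1-\alpha}$.
\end{proof}

\end{document}
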